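# A Direct Proof of the Resilient Constrained Learning Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requirements imposed on a learning task are often too stringent or too uncertain to be enforced as given. Resilient constrained learning allows them to be relaxed at a cost and solves the resulting problem through an empirical dual. The main theorem of Hounie, Ribeiro, and Chamon bounds the distance between the value of this dual and that of the statistical problem. Its proof passes through several intermediate problems and invokes strong duality twice. This paper gives a short proof that relies on no external theorem. The upper bound follows by evaluating the empirical Lagrangian at a single point. The lower bound follows from one supporting hyperplane of a convex function that the relaxation makes finite everywhere. We recover the original bound with failure probability $(m+1)\delta$ in place of $(3m+2)\delta$, and obtain a companion bound that contains no Lagrange multipliers. We also show that the convexity hypothesis must be read on all of $\mathbb R^m$, as the original proof uses it, since the theorem is otherwise false.

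## 1 Introduction

Learning systems are expected to be fair, robust, and safe in addition to being accurate, and constraints are a natural way to express these demands. Constrained learning theory shows that such problems can be approximated from samples in the dual domain, even when the parametrization is not convex [2, 3]. Since suitable constraint levels are rarely known in advance, Hounie, Ribeiro, and Chamon [1] proposed to treat them as variables and to charge a cost for relaxing them. This *resilient* formulation has since been carried to reinforcement learning [4] and to pointwise constraints [5–7].

The guarantee behind the method is [1, Thm. 1]. It compares the value of a statistical problem over a class of functions with the value of a parametrized, empirical dual problem. Its proof follows the scheme developed for hard constraints in [2, 3], which treats the duality gap, the parametrization gap, and the empirical gap in turn. Strong duality, imported from [8], is applied to the resilient problem and then again to a tightened copy of it. We know of no other proof. The closest later result is [7, Thm. 3.3], which treats pointwise constraints without convexity but bounds the empirical dual value from above only.

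This paper shows that resilience makes most of that scheme unnecessary. The relaxation is a primal variable of the Lagrangian, so it can be chosen to absorb errors directly. This gives our first contribution:

**(C1)** We prove the upper bound by one substitution in the empirical Lagrangian, with no convexity, no strong duality, and no intermediate problem (Appendix B.1).

The lower bound does need convexity. However, a resilient problem remains feasible however far its constraints are tightened, so its optimal value is a *finite* convex function of the tightening. This leads to the second contribution:

**(C2)** We prove the lower bound from one supporting hyperplane of this function, with no semicontinuity argument and no Lagrangian minimizers (Appendix B.2).

Together, (C1) and (C2) yield the theorem (Section 3.1). Appendix B contains the entire proof, including the existence of the hyperplane. The same two steps also give more:

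**(C3)** We reduce the failure probability and derive a bound that depends on the relaxation cost instead of the Lagrange multipliers (Thm. 1 and Cor. 1).

## 2 Learning with Relaxed Constraints

We work in the setting of [1]. For $i=0,\dots,m$, let $\mathcal D_i$ be a distribution on pairs $(x,y)\in\mathcal X\times\mathcal Y$ and let $\ell_i:\mathbb R^k\times\mathcal Y\to[-B,B]$ be a measurable loss. Let $\mathcal F$ be a class of measurable functions $\mathcal X\to\mathbb R^k$ that contains a nonempty parametrized class $\mathcal F_\theta=\{f_\theta:\theta\in\Theta\}$. Denote the risks of $\phi\in\mathcal F$ by

$$
R_i(\phi)=\mathbb E_{\mathcal D_i}\big[\ell_i(\phi(x),y)\big],
\qquad
r(\phi)=\big(R_1(\phi),\dots,R_m(\phi)\big).
$$

We write $\preceq$ for the componentwise order and $\mathbf 1$ for the all-ones vector. The *perturbation function* records the best objective available at constraint levels $v\in\mathbb R^m$. Explicitly,

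$$
\tilde P(v)=\inf\{R_0(\phi):\phi\in\mathcal F,\ r(\phi)\preceq v\},
\qquad \inf\emptyset=+\infty .
$$

A *relaxation cost* is a convex function $h:\mathbb R^m_+\to\mathbb R_+$ such that $h(v)\le h(w)$ whenever $v_i<w_i$ for all $i$. The further conditions of [1], that $h$ be differentiable and normalized and that $\mathcal F$ be convex, will not be used. The resilient problem is

$$
\tilde P_{\rm R}
=\inf_{\substack{\phi\in\mathcal F,\ u\in\mathbb R^m_+\\ r(\phi)\preceq u}}\big[R_0(\phi)+h(u)\big]
=\inf_{u\in\mathbb R^m_+}\big[\tilde P(u)+h(u)\big].
\tag{P-RES}
$$

Its value is finite because the losses are bounded. As in [1], $u^\star$ denotes an optimal relaxation, so that $\tilde P_{\rm R}=\tilde P(u^\star)+h(u^\star)$. We keep the numbering of the assumptions in [1].

**Assumption 1.** The function $\tilde P:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is convex.

**Assumption 2.** Some $\phi\in\mathcal F$, $u\in\mathbb R^m_+$, and $c>0$ satisfy $r(\phi)\preceq u-c\mathbf 1$.

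Ass. 1 is printed in [1] with the argument of $\tilde P$ restricted to $\mathbb R^m_+$. The duality theory invoked there needs convexity on the whole space, and both sufficient conditions offered there provide it. Appendix A shows that the theorem is false under the restricted wording, so this reading is a necessary correction. Ass. 2 always holds, with $u=(B+1)\mathbf 1$ and $c=1$, and we do not refer to it again.

## 3 Empirical Resilient Learning

Given $N$ samples $(x_{n,i},y_{n,i})$ from each $\mathcal D_i$, let $\hat R_i(\theta)=\frac1N\sum_{n=1}^N\ell_i(f_\theta(x_{n,i}),y_{n,i})$ and $\hat r=(\hat R_1,\dots,\hat R_m)$. For $\lambda,u\in\mathbb R^m_+$, the statistical and empirical Lagrangians are

$$
\begin{aligned}
L(\phi,\lambda;u)&=R_0(\phi)+h(u)+\lambda^\top\big(r(\phi)-u\big),\\
\hat L(\theta,\lambda;u)&=\hat R_0(\theta)+h(u)+\lambda^\top\big(\hat r(\theta)-u\big).
\end{aligned}
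$$

They define the parametrized dual functions

$$
g(\lambda)=\inf_{\theta\in\Theta,\,u\in\mathbb R^m_+}L(f_\theta,\lambda;u),
\qquad
\hat g(\lambda)=\inf_{\theta\in\Theta,\,u\in\mathbb R^m_+}\hat L(\theta,\lambda;u).
$$

The problem tackled in practice is

$$
\hat D_{\rm R}=\max_{\lambda\in\mathbb R^m_+}\hat g(\lambda).
\tag{D-RES}
$$

Let $\lambda^\star$ and $\hat\lambda^\star$ be any maximizers of $g$ and $\hat g$ on $\mathbb R^m_+$. They always exist (Appendix C.2). Following [1, App. C], set $\Delta=\max(\|\lambda^\star\|_1,\|\hat\lambda^\star\|_1)$.

### 3.1 Approximation Guarantee

Three further assumptions control the errors due to parametrization and sampling.

**Assumption 3.** For all $i$ and $y$, the function $\ell_i(\cdot,y)$ is $M$-Lipschitz with respect to a norm $|\cdot|$ on $\mathbb R^k$.

**Assumption 4.** Each $\phi\in\mathcal F$ admits $\theta^\dagger\in\Theta$ with $\mathbb E_{\mathcal D_i}|\phi(x)-f_{\theta^\dagger}(x)|\le\nu$ for $i=0,\dots,m$.

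**Assumption 5.** There is $\xi=\xi(N,\delta)\ge0$ such that, for each $i=0,\dots,m$, with probability at least $1-\delta$,

$$
\big|R_i(f_\theta)-\hat R_i(\theta)\big|\le\xi\quad\text{for all }\theta\in\Theta.
\tag{1}
$$

Let $\mathcal E$ be the event that (1) holds for every $i$. By the union bound, $\Pr(\mathcal E)\ge1-(m+1)\delta$. For $s\ge0$, define

$$
\omega(s)=h(u^\star+s\mathbf 1)-h(u^\star)+s .
$$

This is the price of an error of size $s$ in every risk when the constraints are relaxed to accommodate it. It is nonnegative and nondecreasing. The main result follows, with its proof in Appendix B.

> **Theorem 1.** Under Ass. 1 and 3–5, it holds on $\mathcal E$, and hence with probability at least $1-(m+1)\delta$, that
> $$
> -(1+\|\lambda^\star\|_1)\,\xi\ \le\ \hat D_{\rm R}-\tilde P_{\rm R}\ \le\ \omega(M\nu)+(1+\|\hat\lambda^\star\|_1)\,\xi .
> \tag{2}
> $$
> In particular,
> $$
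> \big|\tilde P_{\rm R}-\hat D_{\rm R}\big|\ \le\ h(u^\star+M\nu\mathbf 1)-h(u^\star)+M\nu+(1+\Delta)\,\xi(N,\delta).
> \tag{3}
> $$

Inequality (3) is [1, Thm. 1], where it is stated with probability $1-(3m+2)\delta$. Its right-hand side is random, since $\Delta$ depends on the sample. Letting the relaxation absorb the sampling error as well removes this dependence (see Appendix C.1).

**Corollary 1.** Under the same assumptions, it holds on $\mathcal E$ that

$$
-\omega(\xi)\ \le\ \hat D_{\rm R}-\tilde P_{\rm R}\ \le\ \omega(M\nu+\xi).
$$

For the cost $h(u)=\alpha\|u\|_2^2$ used in the experiments of [1], we have $\omega(s)=(1+2\alpha\|u^\star\|_1)s+\alpha ms^2$.

### 3.2 Relation to Earlier Proofs

**The original proof:** To bound $\hat D_{\rm R}$ from above, [1, App. C] first compares it with the parametrized statistical dual by means of Lagrangian minimizers. It then compares that dual with the dual of a tightened functional problem, applies strong duality, and exhibits a feasible point with relaxation $u^\star+M\nu\mathbf 1$. We take this relaxation from [1] but insert it directly in $\hat L$, which removes all the preceding steps. For the lower bound, we keep the comparison of $g$ and $\hat g$ at $\lambda^\star$ from [1, 3]. The only auxiliary dual that remains is the one needed to define $\Delta$.

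**Convex duality:** When $\mathcal F=\mathcal F_\theta$ and $\nu=\xi=0$, Thm. 1 says that (P-RES) has no duality gap, so any proof must establish this fact. In [1], it is derived from a constraint qualification, lower semicontinuity, and conjugate duality [8, Thms. 15 and 18]. We instead read a multiplier off a supporting hyperplane, which is a classical device [9, Sec. 29]. Since the function we apply it to is finite everywhere, the usual Hahn–Banach extension step produces the hyperplane in a few lines (Lemma 1).

**Pointwise resilience:** Igwe, Boero, and Ribeiro [7, Thm. 3.3] also obtain an upper bound on an empirical dual value without convexity. They eliminate the slack variables, compare primal values, and apply weak duality. Their result concerns per-sample constraints and separable costs, and it gives no lower bound on the dual value.

## 4 Conclusion

The guarantee for resilient constrained learning follows from one evaluation of the empirical Lagrangian and one supporting hyperplane. Both steps are short because the constraints can always be relaxed further at a finite cost. The argument also shows that convexity matters only for the lower bound, that the parametrization error appears only in the upper bound, and that the relaxation cost can replace the multipliers in both.

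## A The Domain of the Convexity Assumption

This appendix justifies our reading of Ass. 1. It is not used in the proof.

**Convexity on the orthant is not enough.** Take $m=k=1$ and $h(u)=u^2$. Let $\mathcal F=\mathcal F_\theta$ consist of the constant functions $f_\theta\equiv\theta\in[-1,1]$. Writing $\pi$ for the projection of $\mathbb R$ onto $[-1,1]$, set

$$
\ell_0(t,y)=1-\max\{\pi(t),0\},\qquad \ell_1(t,y)=\pi(t).
$$

For any distributions, Ass. 2–5 hold with $M=1$ and $\nu=\xi=0$, so the right-hand side of (3) vanishes.

For $u\ge0$ we have $\tilde P(u)=\max\{1-u,0\}$, which is convex on $\mathbb R_+$. Thus $u^\star=1/2$ and $\tilde P_{\rm R}=3/4$. Evaluating $\hat L$ at $u=0$ and $\theta=\pm1$ gives

$$
\hat g(\lambda)\le\min\{\lambda,1-\lambda\}\le 1/2\quad\text{for all }\lambda\ge0 .
$$

Hence $\tilde P_{\rm R}-\hat D_{\rm R}\ge1/4$, and (3) fails for every sample. Here $\tilde P$ is not convex on $\mathbb R$, since $\tilde P(-1)=\tilde P(0)=1$ and $\tilde P(1)=0$.

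**No case covered by the original argument is lost.** Two sufficient conditions for Ass. 1 are given in [1, App. B]: convex losses on a convex class, and non-atomic distributions with a decomposable class. Each makes the set

$$
\{(t,v)\in\mathbb R\times\mathbb R^m: R_0(\phi)\le t,\ r(\phi)\preceq v\ \text{ for some }\phi\in\mathcal F\}
$$

convex. Since $\tilde P(v)$ is the infimum of those $t$ for which $(t,v)$ lies in this set, $\tilde P$ is then convex on all of $\mathbb R^m$.

Moreover, our proof of Thm. 1 uses Ass. 1 only to obtain $g(\lambda^\star)\ge\tilde P_{\rm R}$. Since $\mathcal F_\theta\subseteq\mathcal F$, this inequality holds whenever (P-RES) has no duality gap, which is the first step of the proof in [1].

## B Proof of Thm. 1

The proof rests on two inequalities, established in Sections B.1 and B.2.

**Proposition 1.** Under Ass. 3 and 4, it holds on $\mathcal E$, for all $\lambda\in\mathbb R^m_+$ and $s\ge0$, that

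$$
\hat g(\lambda)\le\tilde P_{\rm R}+\omega(s)+(1+\|\lambda\|_1)(M\nu+\xi-s).
\tag{4}
$$

**Proposition 2.** Under Ass. 1, there exists $\mu\in\mathbb R^m_+$ such that

$$
L(\phi,\mu;u)\ge\tilde P_{\rm R}\quad\text{for all }\phi\in\mathcal F,\ u\in\mathbb R^m_+ .
\tag{5}
$$

The upper bound in (2) is (4) with $\lambda=\hat\lambda^\star$ and $s=M\nu$.

For the lower bound, note that on $\mathcal E$ we have $\hat L(\theta,\lambda;u)\ge L(f_\theta,\lambda;u)-(1+\|\lambda\|_1)\xi$. Taking the infimum over $\theta$ and $u$ yields

$$
\hat D_{\rm R}\ge\hat g(\lambda)\ge g(\lambda)-(1+\|\lambda\|_1)\xi\quad\text{for all }\lambda\in\mathbb R^m_+ .
\tag{6}
$$

Since $\mathcal F_\theta\subseteq\mathcal F$, (5) gives $g(\lambda^\star)\ge g(\mu)\ge\tilde P_{\rm R}$. Setting $\lambda=\lambda^\star$ in (6) therefore completes (2). Finally, (3) follows from (2) because $\omega(M\nu)\ge0$. ∎

### B.1 Bounding the dual value from above: proof of Prop. 1

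Take any $\phi\in\mathcal F$ with $r(\phi)\preceq u^\star$, and let $\theta^\dagger$ approximate it as in Ass. 4. By (1) and Ass. 3,

$$
\hat R_i(\theta^\dagger)\le R_i(f_{\theta^\dagger})+\xi\le R_i(\phi)+M\nu+\xi,\qquad i=0,\dots,m .
$$

Hence

$$
\hat g(\lambda)\le\hat L(\theta^\dagger,\lambda;u^\star+s\mathbf 1)
\le R_0(\phi)+M\nu+\xi+h(u^\star+s\mathbf 1)+\|\lambda\|_1(M\nu+\xi-s).
$$

The infimum of $R_0(\phi)$ over these $\phi$ is $\tilde P(u^\star)=\tilde P_{\rm R}-h(u^\star)$. Substituting it gives (4). ∎

### B.2 Bounding the Lagrangian from below: proof of Prop. 2

Consider the value of (P-RES) when its constraints are shifted by $z\in\mathbb R^m$, namely

$$
Q(z)=\inf_{u\in\mathbb R^m_+}\big[\tilde P(u+z)+h(u)\big],\qquad Q(0)=\tilde P_{\rm R}.
$$

This function has three properties.

- It is finite. Indeed, $Q\ge-B$, and $\tilde P(u+z)\le B$ as soon as $u+z\succeq B\mathbf 1$.
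- It is convex, being the infimum over $u$ of a jointly convex function of $(u,z)$.
- It is componentwise nonincreasing, because $\tilde P$ is.

By the first two, $Q$ has a supporting hyperplane at the origin (Lemma 1 below, applied to $Q-Q(0)$). That is, some $\mu\in\mathbb R^m$ satisfies $Q(z)\ge\tilde P_{\rm R}-\mu^\top z$ for all $z$. By the third, $\mu_i\ge Q(0)-Q(e_i)\ge0$ for each coordinate vector $e_i$.

Given $\phi\in\mathcal F$ and $u\in\mathbb R^m_+$, set $z=r(\phi)-u$. Then $\tilde P(u+z)\le R_0(\phi)$, so

$$
R_0(\phi)+h(u)\ \ge\ Q(z)\ \ge\ \tilde P_{\rm R}-\mu^\top\big(r(\phi)-u\big),
$$

which is (5). ∎

For completeness, we include the standard proof that the hyperplane exists.

**Lemma 1.** If $q:\mathbb R^m\to\mathbb R$ is convex and $q(0)=0$, then there is a linear function $p\le q$.

*Proof.* Start with $p=0$ on $\{0\}$ and add one dimension at a time. Suppose that $p$ is linear on a subspace $V$, that $p\le q$ on $V$, and that $e\notin V$. For $v,w\in V$ and $a,b>0$, convexity gives

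$$
b\,q(v-ae)+a\,q(w+be)\ \ge\ (a+b)\,q\Big(\frac{bv+aw}{a+b}\Big)\ \ge\ b\,p(v)+a\,p(w).
$$

Rearranging,

$$
\frac{p(v)-q(v-ae)}{a}\ \le\ \frac{q(w+be)-p(w)}{b}.
$$

Choose $p(e)$ between the supremum of the left-hand side and the infimum of the right-hand side. The linear extension of $p$ then satisfies $p\le q$ on $V+\mathbb Re$. ∎

## C Remaining Proofs

### C.1 Corollary 1

The upper bound is (4) with $\lambda=\hat\lambda^\star$ and $s=M\nu+\xi$.

For the lower bound, we estimate $\mu$ by the usual strict feasibility argument (see, e.g., [10]). For any $\phi$ with $r(\phi)\preceq u^\star$, evaluating (5) at $u=u^\star+\xi\mathbf 1$ gives

$$
\tilde P_{\rm R}\le R_0(\phi)+h(u^\star+\xi\mathbf 1)-\xi\|\mu\|_1 .
$$

Taking the infimum over these $\phi$ yields $(1+\|\mu\|_1)\xi\le\omega(\xi)$. Since $g(\mu)\ge\tilde P_{\rm R}$, setting $\lambda=\mu$ in (6) gives $\hat D_{\rm R}\ge\tilde P_{\rm R}-\omega(\xi)$. ∎

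### C.2 Existence of the multipliers

The definition of $\Delta$ in [1] presupposes that $g$ and $\hat g$ attain their maxima. This is automatic. The function $g$ is an infimum of affine functions of $\lambda$, so it is upper semicontinuous. Moreover, $g(0)\ge-B$, while the choice $u=(B+1)\mathbf 1$ gives

$$
g(\lambda)\le B+h\big((B+1)\mathbf 1\big)-\|\lambda\|_1 .
$$

Thus $\{\lambda\in\mathbb R^m_+:g(\lambda)\ge-B\}$ is nonempty and compact, and $g$ attains its maximum there. The same argument applies to $\hat g$. ∎
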